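# Approximation Error as a Deliberation Cost in Average-Reward Learning and Planning with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend average-reward options from exact to approximate values and show that they change what approximation costs. Standard guarantees lose reward in proportion to the value error $\epsilon$ on every time step. We show that the error need only be paid once per decision. An agent with $\epsilon$-accurate option values can earn as much as an optimal agent that sees the true state but is charged $4\epsilon$ whenever it changes option. With state aggregation, this reward rate can be learned from a single stream of experience, with regret polynomial in the number of aggregate states. No termination conditions are given, and only one value function has to be representable. The constant 4 is the best possible, and policies that never commit to an option admit no such guarantee. We also give a computationally efficient learning algorithm with a larger constant, and a planning algorithm that approaches the constant 4 with any $\epsilon$-accurate critic.

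## 1 Introduction

An *option* is a policy that a reinforcement learning agent follows for some time before it chooses again (Sutton, Precup, & Singh 1999). Wan, Naik, and Sutton (2021) brought options to the average-reward formulation, because that formulation remains meaningful for continuing problems under function approximation. Their results are tabular, as are later analyses of such algorithms (Wan, Yu, & Sutton 2024, Saha et al. 2026) and the regret bounds of Fruit and Lazaric (2017). They left function approximation and option discovery open.

Their interruption theorem raises a further question. It says that abandoning an option whenever choosing again has a higher value never lowers the reward rate (see Liu & Jing 2026 for deeper hierarchies). An agent with exact values therefore gains no reward by committing to an option. We ask what commitment is worth when the values are not exact.

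The usual price of inexact values is charged *per time step*. With state aggregation, the loss in reward rate is of the order of the error in the optimal action values, and this order is tight in the worst case (Van Roy 2006, Dong, Van Roy, & Zhou 2022). Bounds for linear features have the same form (Abbasi-Yadkori et al. 2019, Weisz et al. 2022). Such bounds say nothing once the error exceeds the reward of a single step. This is the normal situation when time steps are short, because a value then sums very many rewards (cf. Tallec, Blier, & Ollivier 2019). Mann, Mannor, and Precup (2015) analyze approximate planning with options, but with given termination conditions.

We show that the price can instead be charged *per decision*. Our benchmark is an optimal agent that sees the true state and pays a deliberation cost $c$ for each change of option. If its option values can be represented within $\epsilon\le c/4$, then its net reward rate can be learned. Compared with any way of running the options in which they last $L$ steps on average, the loss is then at most $c/L$. The learner finds the termination conditions itself. The options may simply repeat primitive actions, so the result applies even when no skills are supplied. We also show that the ratio 4 cannot be reduced.

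The closest earlier work is that of Harb et al. (2018). They introduced the deliberation cost for options, read it as a margin that might correct for approximation error, and closed by suggesting that value error could be expressed as such a cost. Margins for termination were also used by Mann, Mankowitz, and Mannor (2014) and Bacon, Harb, and Precup (2017), and adaptive costs by Ammoura, Kayal, and Daher (2026). In control, the device is known as hysteresis switching (Morse, Mayne, & Goodwin 1992). To our knowledge, the exact exchange rate between error and cost, and the learning and planning guarantees that achieve it, are new.

## 2 Problem Setting

The environment is a finite Markov decision process (MDP) with states $\mathcal S$ and rewards in $[0,1]$. None of our bounds depends on $|\mathcal S|$. The agent has a set $\mathcal O$ of $K$ options. Their policies $\pi(a\mid s,o)$ are given, but their terminations are not. One step of option $o$ has dynamics $p(s',r\mid s,o)\doteq\sum_a\pi(a\mid s,o)\,p(s',r\mid s,a)$.

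A *behavior* is any rule that selects the option $O_t$ from the history. It *switches* at time $t\ge1$ if $O_t\ne O_{t-1}$.

**Assumption 1.** The MDP whose actions are single steps of the options is weakly communicating.

For a deliberation cost $c\ge0$, the optimality equation is

$$
q(s,o)=\sum_{s',r}p(s',r\mid s,o)\big(r-r_c+u(s',o)\big),\qquad
u(s,o)\doteq\max\Big\{q(s,o),\ \max_{o'}q(s,o')-c\Big\}. \tag{1}
$$

This is the usual optimality equation of the MDP with state $(S_t,O_{t-1})$ in which switches cost $c$. That MDP is also weakly communicating, so a solution exists (Puterman 1994). The scalar $r_c$ is the best achievable rate of reward net of costs. In particular, if some terminations and some policy over options earn reward rate $r$ while starting options at rate $1/L$, then

$$
r_c\ \ge\ r-c/L. \tag{2}
$$

The cost belongs only to the benchmark. Our agents are judged by the rewards they receive.

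For learning, we use state aggregation. A map $\phi$ partitions $\mathcal S$ into a set $\mathcal X$ of $M$ nonempty *cells*, and the agent observes only $X_t\doteq\phi(S_t)$ and the rewards. The aggregation is *$(c,\epsilon)$-accurate with range $H$* if (1) has a solution $q$ with values in $[0,H]$ and there is a table $g$ such that

$$
|q(s,o)-g(\phi(s),o)|\le\epsilon\qquad\text{for all } s,o. \tag{3}
$$

We always take $H\ge\max\{1,c\}$.

**Note:** Condition (3) concerns a single value function. The cells need not form a Markov process, and we assume no mixing and no resets. Accuracy at a cost $c>0$ is a different hypothesis from the usual one, which is the case $c=0$. Section 4 describes a class of systems in which it holds at every cost.

## 3 Interruption with Approximate Values

Let $\hat q$ be any approximation of $q$, and let $\hat v(s)\doteq\max_o\hat q(s,o)$. *Interruption with a margin* keeps the running option $o$ unless

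$$
\hat q(s,o)<\hat v(s)-(c-2\epsilon), \tag{4}
$$

in which case it switches to a maximizer of $\hat q(s,\cdot)$.

**Theorem 1 (Interruption with a margin).** *Let $q$ solve (1), let $\|\hat q-q\|_\infty\le\epsilon$, and let $c\ge4\epsilon$. Then interruption with a margin has reward rate at least $r_c$ from every starting state.*

The margin puts all the mistakes on one side. Whenever the agent continues, continuing is exactly optimal in (1). A switch can be wrong by up to $4\epsilon$, but each switch also saves the cost $c$ that the benchmark would have paid. The proof is in Appendix A.2.

## 4 Inter-Option Learning Algorithms

Theorem 1 shows that $r_c$ is attainable from cells, but not how to learn to attain it. An intra-option update consults the approximate values on every step, so its errors accumulate with time. An inter-option update consults them once per option, but it needs a termination condition, and there are $2^M$ sets of cells to choose from. Learning about each set separately would take exponentially much experience. We give two inter-option algorithms that avoid this.

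Both algorithms take a horizon $T$, a confidence level $\delta\in(0,1)$, and parameters $H\ge1$, $\sigma\in(0,H]$, and $W\ge8H$. Both maintain a target reward rate $\bar R\in[0,1]$ and a table $V:\mathcal X\to[0,H]$.

A *candidate* is a pair $(o,B)$ with $B\subseteq\mathcal X$. To *execute* it, the agent follows $o$ and tracks $Y_t\doteq\sum_{i=1}^t(R_i-\bar R)$, counting time from the start of the execution. The stopping time and the return are

$$
\tau\doteq\min\{t\ge1: X_t\in B\ \text{ or }\ |Y_t|\ge W\ \text{ or }\ t\ge W^2/H\},\qquad Z\doteq Y_\tau+V(X_\tau). \tag{5}
$$

A *trial* is a sequence of executions with one target. It starts with $V\equiv H$ and with all other statistics reset. It ends when it *rejects* its target, or when it *completes* its budget of time steps, abandoning any execution in progress. Within a trial, the executions that start in a given cell are grouped into consecutive *stages*.

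Targets are chosen using an integer $\Gamma$, a ceiling $C$ (initially 1), and a level $j$ (initially 0):

1. Run a trial with target $\bar R=(C-2^{-j})^+$ and a budget of $2^j\Gamma$ steps.
2. If it rejects, set $C\leftarrow\bar R$ and $j\leftarrow(j-1)^+$. Otherwise set $j\leftarrow j+1$. Repeat.

The constant $\Gamma$, and the constants $m,\lambda,\Theta$ below, are specified in Appendices A.3 and A.4.

**Weighted terminations.** In our first algorithm, each stage has $m$ executions. It begins with the uniform distribution $w$ over all $K2^M$ candidates, and each execution uses a candidate drawn from the current $w$.

An execution *reveals* the return $Z(b)$ of every candidate $b$ that has the same option and would have stopped no later. For a revealed $b$, let $P(b)$ be the total weight of the candidates with that option that would not have stopped before $b$. This can be computed from the observed trajectory. The update is

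$$
\hat l(b)\doteq\frac{\mathbb I\{b\text{ revealed}\}}{P(b)+\lambda}\Big(\frac12-\frac{Z(b)}{4W}\Big),\qquad w(b)\ \propto\ w(b)\,e^{-\lambda\hat l(b)}. \tag{6}
$$

Let $\Sigma_k$ be the sum of the first $k$ returns received in a stage at cell $x$. The trial rejects if $\Sigma_k<-(m-k)H$. Otherwise, at $k=m$, it sets $V(x)\leftarrow\min\{V(x),\Sigma_m/m\}$.

Running a bandit algorithm at each state comes from V-learning (Jin et al. 2021), and lowering optimistic values in stages from Strehl et al. (2006). The estimate (6) is implicit exploration (Kocák et al. 2014, Neu 2015), applied to one-sided feedback as in Cesa-Bianchi et al. (2017). Here each trajectory orders the candidates differently.

**Theorem 2 (Learning with weighted terminations; informal).**

1. *Suppose the aggregation is $(c,\epsilon)$-accurate with range $H$, and $\sigma\doteq c-4\epsilon>0$. For a suitable $W$, with probability at least $1-\delta$,*
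$$
Tr_c-\sum_{t=1}^TR_t\ \le\ \tilde O\Big(\frac{HM\sqrt{cKT}}{\sigma}+\frac{cH^3M^2K}{\sigma^3}\Big), \tag{7}
$$
*where $\tilde O$ hides logarithmic factors.*
2. *A version that is given only $\mathcal X$ and $\mathcal O$ satisfies, for every $(c,\epsilon)$ at which the aggregation is accurate,*
$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR_t\ \ge\ r_c-(4\epsilon-c)^+\qquad\text{almost surely.}
$$

There is no term of order $\epsilon T$ in (7). Its rate $\sqrt T$ is optimal, because bandits are the case of one state (Auer et al. 2002). At $c=0$, part 2 gives a familiar loss of $4\epsilon$ per step. At $c=4\epsilon$, by (2), the same agent loses at most $4\epsilon/L$.

**Remark:** Suppose $\mathcal S$ has a metric of diameter 1, expected rewards are 1-Lipschitz, and each option's transitions contract Wasserstein distance by a factor $1-1/n$. Here $n$ is the number of time steps in one unit of physical time. The discounted version of (1) maps $n$-Lipschitz functions to $n$-Lipschitz functions, so its solutions have span at most $n+c+1$. Letting the discount tend to 1 gives an $n$-Lipschitz solution of (1), for every $c$.

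Cells of diameter $h\le1$ therefore have $\epsilon=nh/2$, and per-step bounds become vacuous as $n$ grows. In contrast, take $c=3nh$ and $H=5n$. The loss in reward rate against a behavior that switches $k$ times per unit of time is at most $3kh$. The bound (7), divided by $n$, is $\tilde O\big(M\sqrt{K(T/n)/h}+M^2K/h^2\big)$. Thus neither the number of cells nor, up to logarithms, the physical learning time depends on the length of a time step.

**Pruned terminations.** The update (6) takes time exponential in $M$. Our second algorithm keeps just one candidate $(o,B)$ at each cell $x$, initially the first option with $B=\mathcal X$. A stage repeats that candidate until the stage's sum of temporal-difference errors $Z-V(x)$ falls below $-\Theta$. Then the first applicable rule is used:

1. If $B\ne\emptyset$, remove from $B$ a cell of $B$ in which the stage's executions ended most often.
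2. If $o$ is not the last option, move to the next option with $B=\mathcal X$.
3. Lower $V(x)$ by $\sigma/4$ and return to the first option with $B=\mathcal X$. Reject instead if $V(x)$ would become negative.

This algorithm starts by interrupting everywhere and lengthens its options as the data allow. It uses $O(M)$ time per step and stores $O(M^2)$ numbers.

**Theorem 3 (Learning with pruned terminations; informal).** *Suppose the aggregation is $(c,\epsilon)$-accurate with range $H$, and $\sigma\doteq c/M-4\epsilon>0$. Then the pruned algorithm satisfies (7) with probability at least $1-\delta$.*

The error is again paid per decision, now at an exchange rate of $4M$.

## 5 Planning with a General Critic

We next allow any form of function approximation. For a policy over options $\mu_i$ and termination probabilities $\beta_i$, let $(r_i,q_i)$ solve Wan et al.'s (2021) intra-option evaluation equation. This is (1) with $r_c$ replaced by $r_i$ and $u$ replaced by

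$$
u_i(s,o)\doteq\big(1-\beta_i(s,o)\big)q_i(s,o)+\beta_i(s,o)v_i(s),\qquad v_i(s)\doteq\sum_o\mu_i(o\mid s)q_i(s,o).
$$

All probabilities below are positive. Hence the induced chain is unichain, a solution exists, and $r_i$ is the reward rate.

A critic supplies an estimate $\hat q_i$ of $q_i$. Define $\hat v_i(s)\doteq\sum_o\mu_i(o\mid s)\hat q_i(s,o)$ and the pessimistic advantage of interrupting, $A_i(s,o)\doteq\hat v_i(s)-\hat q_i(s,o)-2\epsilon$. Start from a uniform $\mu_1$ and $\beta_1\equiv1/(1+L_0)$, where $L_0\ge1$. Update

$$
\mu_{i+1}(o\mid s)\ \propto\ \mu_i(o\mid s)\,e^{\eta\hat q_i(s,o)},\qquad
\beta_{i+1}\doteq\beta_i\,\frac{1+\eta A_i}{1+\eta\beta_iA_i}. \tag{8}
$$

At any state, $\mu_i$ and $\beta_i$ can be computed from the stored critics in $O(iK)$ operations. The first update is that of Even-Dar, Kakade, and Mansour (2009) and Abbasi-Yadkori et al. (2019). The second is the Prod rule (Cesa-Bianchi, Mansour, & Stoltz 2007) with an uneven prior (Even-Dar et al. 2008).

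**Theorem 4 (Planning).** *Run (8) for $N$ iterations with $\eta=1/(4H\sqrt N)$. Suppose each $\hat q_i$ takes values in $[0,H]$ and is uniformly within $\epsilon\le H/2$ of a solution $q_i$. Then*

$$
\frac1N\sum_{i=1}^Nr_i\ \ge\ r_c-\frac{\alpha}{L_0},\qquad\text{where }\ c\doteq4\epsilon+\alpha,\quad \alpha\doteq\frac{H\big(4\ln(K(1+L_0))+2\big)}{\sqrt N}.
$$

For example, suppose each $q_i$ lies in $[0,H]$ and is within $\epsilon_0$ of a linear function of $d$ features. Measuring it to accuracy $\epsilon_0$ on a Kiefer–Wolfowitz design of at most $d(d+1)/2$ state-option pairs, fitting by weighted least squares, and clipping gives $\epsilon\le(1+2\sqrt d)\epsilon_0$ (Lattimore, Szepesvári, & Weisz 2020). The familiar loss of order $\sqrt d\,\epsilon_0$ is then paid per decision.

## 6 Limits on What Can Be Achieved

Our last theorem shows that the constant 4 is exact, and that the agent must remember which option it is running. In both examples, the options repeat primitive actions.

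**Theorem 5 (Lower bounds).**

1. *Let $0<c\le1/2$ and $\epsilon>c/4$. There is a communicating MDP with four states, two actions, and a $(c,\epsilon)$-accurate aggregation in which every behavior that observes only cells and rewards has reward rate below $r_c$, even if it knows the MDP.*
2. *Let $0<\epsilon\le1/2$ and let $L\ge2$ be an integer. There is a communicating MDP with two actions, and an aggregation that is $(c,\epsilon)$-accurate for every $c$, such that $r_{4\epsilon}\ge2\epsilon-6\epsilon/L$. Yet every stationary policy that draws $O_t$ from the current cell alone has reward rate at most $\epsilon$.*

In part 2, both interruption with a margin and the learner of Theorem 2 are within $6\epsilon/L$ of the optimal reward rate. Choosing afresh on every step loses almost $\epsilon$, however the choices are learned.

## 7 Conclusions, Limitations, and Future Work

With exact values, commitment to an option never increases reward. With approximate values, it can turn a loss on every time step into a loss on every decision. An error of $\epsilon$ is worth a deliberation cost of exactly $4\epsilon$ in the worst case. The terminations that achieve this can be discovered from one stream of experience with polynomial regret.

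The main limitation is computational. Our learning algorithm with the optimal constant takes time exponential in the number of cells, and the efficient one has constant $4M$. We do not know whether an efficient learner can achieve an absolute constant under (3) alone. Theorem 4 is efficient given its critic, but it requires that critic to be accurate and bounded at every iteration.

We have not shown that the dependence of (7) on $H$, $M$, and $\sigma$ is optimal. Our errors are measured in the maximum norm, the option policies are fixed, and we report no experiments. Learning the option policies as well is a natural next step. By (2), good option policies are those with which near-optimal behavior needs few switches.

## References

Abbasi-Yadkori, Y., Bartlett, P., Bhatia, K., Lazić, N., Szepesvári, C., & Weisz, G. (2019). POLITEX: Regret Bounds for Policy Iteration using Expert Prediction. *International Conference on Machine Learning*.

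Ammoura, K., Kayal, A., & Daher, N. (2026). Opportunity-Cost Option-Critic: Adaptive Switching Costs for Robust Hierarchical Reinforcement Learning. *ArXiv:2611.14099*.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*.

Bacon, P. L., Harb, J., & Precup, D. (2017). The Option-Critic Architecture. *AAAI Conference on Artificial Intelligence*.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., & Gerchinovitz, S. (2017). Algorithmic Chaining and the Role of Partial Feedback in Online Nonparametric Learning. *Conference on Learning Theory*.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved Second-Order Bounds for Prediction with Expert Advice. *Machine Learning*.

Dong, S., Van Roy, B., & Zhou, Z. (2022). Simple Agent, Complex Environment: Efficient Reinforcement Learning with Agent States. *Journal of Machine Learning Research*.

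Even-Dar, E., Kakade, S. M., & Mansour, Y. (2009). Online Markov Decision Processes. *Mathematics of Operations Research*.

Even-Dar, E., Kearns, M., Mansour, Y., & Wortman, J. (2008). Regret to the Best vs. Regret to the Average. *Machine Learning*.

Fruit, R., & Lazaric, A. (2017). Exploration-Exploitation in MDPs with Options. *Artificial Intelligence and Statistics*.

Harb, J., Bacon, P. L., Klissarov, M., & Precup, D. (2018). When Waiting Is Not an Option: Learning Options with a Deliberation Cost. *AAAI Conference on Artificial Intelligence*.

Jin, C., Liu, Q., Wang, Y., & Yu, T. (2021). V-Learning: A Simple, Efficient, Decentralized Algorithm for Multiagent RL. *ArXiv:2110.14555*.

Kocák, T., Neu, G., Valko, M., & Munos, R. (2014). Efficient Learning by Implicit Exploration in Bandit Problems with Side Observations. *Advances in Neural Information Processing Systems*.

Lattimore, T., Szepesvári, C., & Weisz, G. (2020). Learning with Good Feature Representations in Bandits and in RL with a Generative Model. *International Conference on Machine Learning*.

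Liu, B., & Jing, Y. (2026). On Semi-Markov Suboptimality in Hierarchical Reinforcement Learning. *ArXiv:2610.05338*.

Mann, T. A., Mankowitz, D. J., & Mannor, S. (2014). Time-Regularized Interrupting Options. *International Conference on Machine Learning*.

Mann, T. A., Mannor, S., & Precup, D. (2015). Approximate Value Iteration with Temporally Extended Actions. *Journal of Artificial Intelligence Research*.

Morse, A. S., Mayne, D. Q., & Goodwin, G. C. (1992). Applications of Hysteresis Switching in Parameter Adaptive Control. *IEEE Transactions on Automatic Control*.

Neu, G. (2015). Explore No More: Improved High-Probability Regret Bounds for Non-Stochastic Bandits. *Advances in Neural Information Processing Systems*.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Saha, K., Deb, A., Jonsson, A., & Basu, D. (2026). Non-asymptotic Convergence of Average-reward Q-learning with Options. *ArXiv:2610.20347*.

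Strehl, A. L., Li, L., Wiewiora, E., Langford, J., & Littman, M. L. (2006). PAC Model-Free Reinforcement Learning. *International Conference on Machine Learning*.

Sutton, R. S., Precup, D., & Singh, S. (1999). Between MDPs and Semi-MDPs: A Framework for Temporal Abstraction in Reinforcement Learning. *Artificial Intelligence*.

Tallec, C., Blier, L., & Ollivier, Y. (2019). Making Deep Q-learning Methods Robust to Time Discretization. *International Conference on Machine Learning*.

Van Roy, B. (2006). Performance Loss Bounds for Approximate Value Iteration with State Aggregation. *Mathematics of Operations Research*.

Wan, Y., Naik, A., & Sutton, R. S. (2021). Average-Reward Learning and Planning with Options. *Advances in Neural Information Processing Systems*.

Wan, Y., Yu, H., & Sutton, R. S. (2024). On Convergence of Average-Reward Q-Learning in Weakly Communicating Markov Decision Processes. *ArXiv:2408.16262*.

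Weisz, G., György, A., Kozuno, T., & Szepesvári, C. (2022). Confident Approximate Policy Iteration for Efficient Local Planning in $q^\pi$-realizable MDPs. *Advances in Neural Information Processing Systems*.

## A Formal Theoretical Results and Proofs

Appendix A.1 collects the lemmas shared by several theorems. Each later subsection proves one theorem. We use two standard facts:

- *Hoeffding's lemma:* a centered variable $\xi$ with values in an interval of length $a$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2a^2/8}$.
- *Ville's inequality:* a nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$.

### A.1 General Results

**Lemma A.1.** *Suppose $q(s,o)=\sum_{s',r}p(s',r\mid s,o)(r-\bar r+u(s',o))$ for all $s,o$, for some functions $q,u$ and scalar $\bar r$. Then every behavior satisfies*

$$
\mathbb E\sum_{t=1}^TR_t=T\bar r+\mathbb E\big[q(S_0,O_0)-u(S_T,O_{T-1})\big]+\mathbb E\sum_{t=1}^{T-1}\big(q(S_t,O_t)-u(S_t,O_{t-1})\big).
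$$

*Proof.* Sum $\mathbb ER_{t+1}=\bar r+\mathbb E[q(S_t,O_t)-u(S_{t+1},O_t)]$ over $0\le t<T$. ∎

**Lemma A.2.** *Let $q$ solve (1) and let $\|\hat q-q\|_\infty\le\epsilon$. If (4) fails at $(s,o)$, then $u(s,o)=q(s,o)$. If (4) holds, then $u(s,o)\le\hat v(s)-c+3\epsilon$. In both cases $u(s,o)\le\hat v(s)+\epsilon$.*

*Proof.* We have $\max_{o'}q(s,o')\le\hat v(s)+\epsilon$, which gives the last claim. If (4) fails, then $q(s,o)\ge\hat v(s)-c+\epsilon\ge\max_{o'}q(s,o')-c$. If (4) holds, both terms in the definition of $u$ are at most $\hat v(s)-c+3\epsilon$. ∎

For the learning results, fix $q$ and $g$ as in (3). For each cell $x$, let $o_x$ maximize $g(x,\cdot)$, and define

$$
G(x)\doteq\big(g(x,o_x)-\epsilon\big)^+,\qquad
B_x\doteq\Big\{y\in\mathcal X: g(y,o_x)<\max_og(y,o)-c+2\epsilon\Big\}.
$$

Then $0\le G(x)\le q(s,o_x)\le H$ for every state $s$ in $x$. For $z\ge0$, let

$$
\zeta(z)\doteq\frac{7cH/W^2+z}{1-4c/W}.
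$$

The denominator is at least $1/2$ because $W\ge8H\ge8c$.

**Lemma A.3.** *Suppose $W^2\ge4cH^2/\sigma$ and $\bar R\le r_c-\zeta(z)$. Execute $(o_x,B)$, with $B\supseteq B_x$, from any state in $x$. Then*

$$
\mathbb E\big[Y_\tau+G(X_\tau)+c\,\mathbb I\{X_\tau\in B\setminus B_x\}\big]\ \ge\ G(x)+c-4\epsilon+z-\sigma/2 .
$$

*Proof.* Let $D\doteq r_c-\bar R\ge0$, $U_0\doteq q(S_0,o_x)$, and $U_t\doteq u(S_t,o_x)$ for $t\ge1$. Each $U_t$ lies in $[0,H]$. For $1\le t<\tau$ we have $X_t\notin B_x$, so $U_t=q(S_t,o_x)$ by Lemma A.2. Hence, by (1), on $\{t<\tau\}$,

$$
\mathbb E\big[R_{t+1}-\bar R+U_{t+1}-U_t\mid\text{history to }t\big]=D. \tag{A.1}
$$

Since $\tau$ is bounded, $\mathbb E[Y_\tau+U_\tau]\ge G(x)+D\,\mathbb E\tau$. Lemma A.2 also gives

$$
G(X_\tau)\ge U_\tau+c-4\epsilon-c\,\mathbb I\{X_\tau\notin B_x\}.
$$

The expectation in the statement is therefore at least

$$
G(x)+c-4\epsilon+D\,\mathbb E\tau-c\Pr(X_\tau\notin B). \tag{A.2}
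$$

It remains to bound the probability that one of the two cutoffs in (5) is used. Let $\Psi_t\doteq Y_t^2+2Y_tU_t$ and $y\doteq R_{t+1}-\bar R\in[-1,1]$. Then

$$
\Psi_{t+1}-\Psi_t=2Y_t\,(y+U_{t+1}-U_t)+y^2+2yU_{t+1}.
$$

On $\{t<\tau\}$, its conditional mean is at most $2WD+3H$ by (A.1). Thus

$$
\mathbb E(Y_\tau+U_\tau)^2\le H^2+(2WD+3H)\,\mathbb E\tau .
$$

If $|Y_\tau|\ge W$, then $(Y_\tau+U_\tau)^2\ge W^2/2$. Also $\Pr(\tau\ge W^2/H)\le H\,\mathbb E\tau/W^2$. By Markov's inequality,

$$
c\Pr(X_\tau\notin B)\le\frac{2cH^2}{W^2}+\Big(\frac{4cD}{W}+\frac{7cH}{W^2}\Big)\mathbb E\tau\ \le\ \frac\sigma2+(D-z)\,\mathbb E\tau,
$$

where the last step uses $D\ge\zeta(z)$. Substitute this into (A.2) and use $\mathbb E\tau\ge1$. ∎

**Lemma A.4.** *In either learning algorithm, consider any initial part of a trial. Let its finished executions have starting cells $x_n$ and returns $Z_n$, and let $V_n$ be the table during execution $n$. Then the sum of $R_t-\bar R$ over this part is at least $\sum_n\big(Z_n-V_n(x_n)\big)-MH-W$.*

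*Proof.* An unfinished execution contributes at least $-W$. Execution $n$ contributes $Z_n-V_n(x_{n+1})$, where $x_{n+1}$ is its final cell. If $k\ge1$ executions have finished, then

$$
\sum_{n=1}^k\big(V_n(x_n)-V_n(x_{n+1})\big)=H-V_k(x_{k+1})+\sum_{n=2}^k\big(V_n(x_n)-V_{n-1}(x_n)\big).
$$

This is at least $-MH$, because each entry of $V$ only decreases and stays in $[0,H]$. ∎

**Lemma A.5.** *Let $\rho\le1$. Suppose that during the first $T$ steps, (a) the sum of $R_t-\bar R$ over every initial part of every trial is at least $-\Gamma$, and (b) no trial with $\bar R\le\rho$ rejects. Then for all $t\le T$,*

$$
\sum_{i=1}^tR_i\ge t\rho-34\,\Gamma\log_2(2T).
$$

*Proof.* We may assume $\rho>0$. By (b), a rejected target exceeds $\rho$, so it equals $C-2^{-j}$ with $j\ge1$. Hence $\Delta\doteq C-\rho$ stays nonnegative. A rejection at level $j$ lowers $\Delta$ by $2^{-j}$ and lowers the level by one. In particular, there are no more rejected trials than completed ones.

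By (a), the first $n\le2^j\Gamma$ steps of a trial at level $j$ fall short of $n\rho$ by at most

$$
(2^{-j}-\Delta)\,n+\Gamma\le2\Gamma .
$$

Call a completed trial *close* if $\Delta<4\cdot2^{-j}$. Any other completed trial has shortfall at most $-2\Gamma$, which pays for one rejected trial. If there are $k$ close trials, the total shortfall, including the trial in progress, is thus at most $4\Gamma k+2\Gamma$.

Between two completed trials at level $j$ there is a rejection at level $j+1$, which lowers $\Delta$ by $2^{-j-1}$. Each level therefore has at most 8 close trials. Only levels with $2^j\le T$ can be completed, so $k\le8\log_2(2T)$. ∎

### A.2 Theorem 1

*Proof.* If the option is kept at time $t$, then $q(S_t,O_t)=u(S_t,O_{t-1})$ by Lemma A.2. If it is interrupted, then

$$
q(S_t,O_t)\ge\hat v(S_t)-\epsilon\ge u(S_t,O_{t-1})+c-4\epsilon .
$$

Every term of the last sum in Lemma A.1 is therefore nonnegative, and $\mathbb E\sum_{t=1}^TR_t\ge Tr_c-(\max q-\min q)$. ∎

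### A.3 Theorem 2

Let $\Lambda\doteq K\ln(1+1/\lambda)$, and let $\lambda\in(0,1)$ solve $\lambda\Lambda=\sigma/(80W)$. A solution exists by continuity. Set

$$
\iota\doteq\ln(K2^M)+3\ln(3T/\delta),\qquad m\doteq\Big\lceil\frac{16W\iota}{\sigma\lambda}\Big\rceil,\qquad\Gamma\doteq\lceil4mMH\rceil .
$$

Then $1/\lambda=\tilde O(KW/\sigma)$ and $\Gamma=\tilde O(M^2KHW^2/\sigma^2)$.

**Theorem A.1.** *Suppose the aggregation is $(c,\epsilon)$-accurate with range $H$, and $W^2\ge4cH^2/\sigma$. Let $z\doteq(\sigma+4\epsilon-c)^+$. From any starting state, with probability at least $1-\delta$, the weighted algorithm satisfies*

$$
\sum_{i=1}^tR_i\ \ge\ t\big(r_c-\zeta(z)\big)-34\,\Gamma\log_2(2T)\qquad\text{for all }t\le T. \tag{A.3}
$$

*Proof.* We first bound the regret within a stage, and then verify the two conditions of Lemma A.5.

*Regret within a stage.* Imagine that before each execution, a trajectory of $\lceil W^2/H\rceil$ steps is drawn for every option from the current state. The agent draws its candidate independently and experiences the corresponding prefix. Because executions end at stopping times, this does not change the law of its experience.

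Consider a stage at cell $x$, and let $\mathcal F_n$ contain everything before its $n$th execution. Every candidate $b$ now has a return $Z_n(b)$ and a probability $P_n(b)>0$ of being revealed, given $\mathcal F_n$ and the trajectories. Since $|Z_n(b)|\le W+1+H\le2W$, the loss $l_n(b)\doteq\frac12-Z_n(b)/(4W)$ lies in $[0,1]$. Let $b_n$ be the executed candidate, and let $b^*\doteq(o_x,B_x)$.

Order the candidates of one option by decreasing stopping time, and let $s_k$ be the total weight of the first $k$. The $k$th candidate has $P_n\ge s_k$, and $\sum_k(s_k-s_{k-1})/(s_k+\lambda)\le\int_0^1ds/(s+\lambda)$. Summing over options gives

$$
\sum_b\frac{w_n(b)}{P_n(b)+\lambda}\le\Lambda. \tag{A.4}
$$

Define $a_n\doteq\sum_bw_n(b)\big(\hat l_n(b)-\frac\lambda2\hat l_n(b)^2\big)$. By (A.4) and $\lambda\hat l_n\le1$, we have $0\le a_n\le\Lambda$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the normalizing factor in (6) is at most $e^{-\lambda a_n}$. The weight of $b^*$ never exceeds 1, so for every $k$,

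$$
\sum_{n\le k}\big(a_n-\hat l_n(b^*)\big)\le\ln(K2^M)/\lambda. \tag{A.5}
$$

Now condition on $\mathcal F_n$ and the trajectories. We have $\mathbb Ea_n\le1$, and hence $\mathbb E(l_n(b_n)-a_n)^2\le1+\Lambda$. By (A.4),

$$
\mathbb E[l_n(b_n)-a_n]=\sum_bw_n(b)\Big(\frac{\lambda\,l_n(b)}{P_n(b)+\lambda}+\frac{\lambda P_n(b)\,l_n(b)^2}{2(P_n(b)+\lambda)^2}\Big)\le\tfrac32\lambda\Lambda .
$$

Using $e^y\le1+y+y^2$ for $y\le1$, and $\Lambda\ge\ln2>2/3$, we obtain

$$
\mathbb E\,e^{\lambda(l_n(b_n)-a_n)}\le e^{4\lambda^2\Lambda}. \tag{A.6}
$$

For $l\in[0,1]$ and $P>0$, we have $\lambda l/(P+\lambda)\le\lambda l/(P+\lambda l)\le\ln(1+\lambda l/P)$. Hence $\mathbb Ee^{\lambda\hat l_n(b^*)}\le1+\lambda l_n(b^*)$, which gives

$$
\mathbb E\,e^{\lambda(\hat l_n(b^*)-l_n(b^*))}\le1. \tag{A.7}
$$

Finally, let $\bar l_n\doteq\mathbb E[l_n(b^*)\mid\mathcal F_n]$. Hoeffding's lemma gives

$$
\mathbb E\big[e^{\lambda(l_n(b^*)-\bar l_n)}\mid\mathcal F_n\big]\le e^{\lambda^2/8}\le e^{\lambda^2\Lambda}. \tag{A.8}
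$$

Apply Ville's inequality at level $\delta/(3T)$ to each of the supermartingales defined by (A.6)–(A.8). At most one stage begins at each time step. Adding the three bounds to (A.5), we find that with probability at least $1-\delta$, for every stage and every $k$,

$$
\sum_{n\le k}\big(l_n(b_n)-\bar l_n\big)\le5\lambda\Lambda k+\iota/\lambda .
$$

Multiplying by $4W$ and using the definitions of $\lambda$ and $m$ gives

$$
\Sigma_k\ \ge\ \sum_{n\le k}\mathbb E[Z_n(b^*)\mid\mathcal F_n]-(k+m)\,\sigma/4. \tag{A.9}
$$

We work on this event.

*Condition (b).* Consider a trial with $\bar R\le r_c-\zeta(z)$. We show by induction over executions that $V\ge G$ and that the trial does not reject. Initially $V\equiv H\ge G$. While $V\ge G$, Lemma A.3 with $B=B_x$ gives $\mathbb E[Z_n(b^*)\mid\mathcal F_n]\ge G(x)+\sigma/2$. By (A.9),

$$
\Sigma_k\ge kG(x)-(m-k)\,\sigma/4 .
$$

Since $\sigma\le H$, the trial does not reject. At $k=m$ we have $\Sigma_m/m\ge G(x)$, so the update preserves $V\ge G$.

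*Condition (a).* Consider any trial, and sum $Z_n-V_n(x_n)$ stage by stage. A stage that ends with an update contributes at least $-m$ times the decrease in $V(x)$. All such stages together contribute at least $-mMH$.

Each cell has at most one other stage. If it has not rejected after $k$ executions, it contributes at least $-(m-k)H-kH=-mH$. The one execution that may cause a rejection contributes at least $-3W$. By Lemma A.4, the sum of $R_t-\bar R$ is at least $-2mMH-MH-4W$. This is at least $-\Gamma$, because $mH\ge16W$.

Lemma A.5 with $\rho=r_c-\zeta(z)$ now gives (A.3). ∎

*Proof of Theorem 2.* For part 1, we have $z=0$ and $\sigma\le c$. Take

$$
W^2=\max\Big\{\frac{64cH^2}{\sigma},\ \frac\sigma M\sqrt{\frac{cT}{K}}\Big\}. \tag{A.10}
$$

Then $T\zeta(0)\le14cHT/W^2\le14HM\sqrt{cKT}/\sigma$. Substituting (A.10) into the bound on $\Gamma$ gives (7).

For part 2, restart the algorithm in epochs $i=1,2,\dots$, with

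$$
T=2^i,\qquad\delta=2^{-i},\qquad H=i,\qquad\sigma=T^{-1/8},\qquad W=8HT^{1/4}.
$$

For any accurate pair $(c,\epsilon)$, Theorem A.1 applies in all sufficiently late epochs. By the Borel–Cantelli lemma, (A.3) almost surely holds in all but finitely many of them. Along the epochs, $\zeta(z)\to(4\epsilon-c)^+$, and $\Gamma=\tilde O(T^{3/4})$ for fixed $M$ and $K$. Summing (A.3) over epochs, including the current partial one, proves the claim. ∎

### A.4 Theorem 3

Set $\Theta\doteq13W^2\ln(3T/\delta)/\sigma$ and $\Gamma\doteq\lceil21M^2KH\Theta/\sigma\rceil$.

**Theorem A.2.** *Suppose the aggregation is $(c,\epsilon)$-accurate with range $H$, that $\sigma=c/M-4\epsilon>0$, and that $W^2\ge4cH^2/\sigma$. With probability at least $1-\delta$, the pruned algorithm satisfies (A.3) with $z=0$ and this $\Gamma$.*

Again $\Gamma=\tilde O(M^2KHW^2/\sigma^2)$, so the choice (A.10) gives Theorem 3.

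*Proof.* We verify the conditions of Lemma A.5 with $\rho=r_c-\zeta(0)$.

*Condition (a).* In a trial, each entry $V(x)$ takes at most $5H/\sigma$ values. Each value is used for at most $K(M+1)\le2KM$ stages. There are thus at most $10M^2KH/\sigma$ stages. In each, the temporal-difference errors sum to at least $-\Theta-3W\ge-2\Theta$. Since $MH+W\le M\Theta$, Lemma A.4 gives (a).

*Condition (b).* For the $n$th execution of a stage at cell $x$ with candidate $(o,B)$, let $I_n$ indicate that it ends in $B\setminus B_x$. Define

$$
\xi_n\doteq Z_n-V(x)+c\,(I_n-1+1/M).
$$

Given the past $\mathcal F_n$, this variable lies in an interval of length at most $5W$. Apply Hoeffding's lemma and Ville's inequality with exponent $2\sigma/(25W^2)$. With probability at least $1-\delta$, for every stage and every $k$,

$$
\sum_{n\le k}\xi_n\ \ge\ \sum_{n\le k}\big(\mathbb E[\xi_n\mid\mathcal F_n]-\sigma/4\big)-\Theta. \tag{A.11}
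$$

On this event, consider a trial with $\bar R\le r_c-\zeta(0)$, and suppose $V\ge G$ so far. Rule 3 can take $V(x)$ below $G(x)$, or reject, only from a value $V(x)<G(x)+\sigma/4$. Before doing so, the algorithm must try and then abandon the option $o_x$ at that value. We show that it never abandons it.

The option $o_x$ is first tried with $B=\mathcal X\supseteq B_x$. In a stage with $B\supseteq B_x$, Lemma A.3 gives

$$
\mathbb E[\xi_n\mid\mathcal F_n]\ge G(x)-V(x)+c/M-4\epsilon-\sigma/2\ge\sigma/4 .
$$

So $\sum_{n\le k}\xi_n\ge-\Theta$ by (A.11). If the stage ends after $k$ executions, its temporal-difference errors sum to less than $-\Theta$. It follows that

$$
\sum_{n\le k}I_n>k\,(1-1/M).
$$

In particular, $B\setminus B_x$ is nonempty, so rule 1 applies.

If $B_x$ is empty, then $B\supseteq B_x$ is trivially preserved. Otherwise $B\setminus B_x$ has at most $M-1$ cells, so more than $k/M$ executions ended in one of them. Fewer than $k/M$ ended in all of $B_x$. The removed cell is therefore not in $B_x$, and $B\supseteq B_x$ is again preserved. Hence $o_x$ is never abandoned, $V\ge G$ throughout, and the trial does not reject. ∎

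### A.5 Theorem 4

*Proof.* Fix $(s,o)$ and suppress these arguments in $\beta_i$ and $A_i$. We have $|A_i|\le2H$, so $|\eta A_i|\le1/2$ and $\beta_i\in(0,1)$. By (8),

$$
\prod_{i=1}^N(1+\eta\beta_iA_i)=\frac{1-\beta_1}{1-\beta_{N+1}}=\frac{\beta_1}{\beta_{N+1}}\prod_{i=1}^N(1+\eta A_i).
$$

Take logarithms, and use $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$. The two equalities give, respectively,

$$
-\sum_i\beta_iA_i\le\frac1{\eta L_0},\qquad
\sum_i(1-\beta_i)A_i\le\frac{\ln(1+L_0)}\eta+4\eta H^2N. \tag{A.12}
$$

For exponential weights with payoffs in $[0,H]$, Theorem 2.2 of Cesa-Bianchi and Lugosi (2006) gives, for every $o'$,

$$
\sum_i\big(\hat q_i(s,o')-\hat v_i(s)\big)\le\frac{\ln K}\eta+\frac{\eta H^2N}8. \tag{A.13}
$$

The accuracy of the critic implies $v_i(s)-q_i(s,o)\ge A_i$. Therefore

$$
q_i(s,o)-u_i(s,o)=-\beta_i\big(v_i(s)-q_i(s,o)\big)\le-\beta_iA_i .
$$

For $o'\ne o$, it follows that

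$$
\begin{aligned}
q_i(s,o')-u_i(s,o)&\le\hat q_i(s,o')-\hat q_i(s,o)+2\epsilon-\beta_iA_i\\
&=\hat q_i(s,o')-\hat v_i(s)+(1-\beta_i)A_i+4\epsilon .
\end{aligned}
$$

Let $\bar q,\bar u,\bar r$ be the averages of $q_i,u_i,r_i$ over the $N$ iterations. By (A.12), (A.13), and the choice of $\eta$,

$$
\bar q(s,o')-\bar u(s,o)\le\alpha/L_0+c\,\mathbb I\{o'\ne o\}\qquad\text{for all }s,o,o'.
$$

The averages satisfy the hypothesis of Lemma A.1. Hence every behavior has a reward rate of at most $\bar r+\alpha/L_0$, net of a cost $c$ per switch. The best such rate is $r_c$. ∎

### A.6 Theorem 5

*Proof of part 1.* Choose $h\in(0,c]$ with $c/4+h/2\le\epsilon$. Let $a\doteq1-c/2$ and $\theta\doteq h/(1+h)$. A state consists of a cell $x\in\{1,2\}$ and a hidden type, *common* or *rare*.

Under action $o\in\{1,2\}$, with probability $1-h$ the state is unchanged and the reward is 0. With probability $h$, the agent receives the payout in the table, the cell becomes $o$, and the type is redrawn, rare with probability $\theta$. This MDP is communicating.

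| Type | Action | Payout | $q$ | $u$ |
|---|---|---|---|---|
| common | $o=x$ | $a$ | $a$ | $a$ |
| common | $o\ne x$ | $a-h$ | $a-h$ | $a-h$ |
| rare | $o=x$ | $0$ | $(1-h)(1-c)$ | $1-c$ |
| rare | $o\ne x$ | $1$ | $1$ | $1$ |

The column $u$ follows from the column $q$ as in (1), because $h\le c$. In each row, $q=h\cdot\text{payout}+(1-h)u$. After a payout, the new cell equals the running option. Hence $q$ solves (1) with

$$
r_c=h\big((1-\theta)a+\theta(1-c)\big).
$$

The two types differ in $q$ by $c/2+h(1-c)$ when $o=x$, and by $c/2+h$ when $o\ne x$. Both differences are at most $2\epsilon$, so the aggregation is $(c,\epsilon)$-accurate.

Nothing observed since the latest payout depends on the current type. After the first payout, the type is therefore rare with probability $\theta$, given all observations and even the payout times. The expected reward is $h(1-\theta)a$ for $o=x$, and $h\big((1-\theta)(a-h)+\theta\big)$ for $o\ne x$. These are equal, since $\theta=(1-\theta)h$. Every behavior that observes only cells and rewards thus has reward rate $r_c-h\theta(1-c)<r_c$. ∎

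*Proof of part 2.* The agent moves left or right on positions $0,\dots,L$, and stays in place if it pushes against an end. A state is a reachable pair of a position and the previous action. Its cell is the position. The reward is $2\epsilon$ if the action repeats the previous action and changes the position, and 0 otherwise. This MDP is communicating.

The previous action affects the right side of the equation for $q$ in (1) only through the immediate reward. The aggregation is therefore $(c,\epsilon)$-accurate for every $c$. Sweeping from end to end earns $2\epsilon(L-1)$ and switches once in every $L$ steps. By (2), $r_{4\epsilon}\ge2\epsilon-6\epsilon/L$.

Now consider a policy that moves right from position $x$ with probability $\mu_x$. Its long-run distribution $\nu$ over positions is stationary, so the flows across each edge balance:

$$
\nu_{x-1}\mu_{x-1}=\nu_x(1-\mu_x).
$$

An interior position $x$ is thus entered from the left with frequency $\nu_x(1-\mu_x)$, and from the right with frequency $\nu_x\mu_x$. Rewarded steps from $x$ have frequency $2\nu_x\mu_x(1-\mu_x)\le\nu_x/2$. No step from an end is rewarded. The reward rate is therefore at most $\epsilon$. ∎
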